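# Interaction order and dependence within multivariate copulas of Farlie–Gumbel–Morgenstern type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many variables must interact in an expansion of Farlie–Gumbel–Morgenstern type for it to reproduce a given dependence structure in high dimension. For independent copies of any absolutely continuous copula, and for any Markov chain generated by a positive copula density, the $L^1$ error falls from 1 to 0 at a critical order given by a variational formula. For bounded densities, this formula reduces to a simple functional of the square root of the density exactly when an explicit rational function has no pole in the unit disc. A chain of length $d$ generated by the extremal Amblard–Girard copula with $|\theta|\le 1/3$ has critical order $\theta^2d$. We also obtain the asymptotically sharp bound on the mean correlation that a given order allows.

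## 1. Introduction

By Sklar's theorem [17], a multivariate model can be assembled from its margins and a copula. Choosing the copula involves a compromise between simplicity and strength of dependence. Amblard and Girard [1] examined this compromise for the family

$$C_\theta(u,v)=uv+\theta\phi(u)\phi(v),\qquad |\theta|\le1,\tag{1.1}$$

whose *generator* $\phi$ is 1-Lipschitz and vanishes at 0 and 1. They showed that Spearman's Rho is at most $3/4$ and Kendall's Tau at most $1/2$, the extremal generator being $\phi^{[1]}(u)=\min(u,1-u)$. In dimension $d$, the corresponding densities are

$$1+\sum_{2\le|S|\le k}\theta_S\prod_{i\in S}\phi'(u_i).\tag{1.2}$$

Such expansions go back to Bahadur [2] and to Johnson and Kotz [12]. Their complexity is governed by the interaction order $k$. For $k=d$, the admissible parameters are described through latent Bernoulli vectors in [5, 6], and the associated random processes are discussed in [7]. For $k=2$, it is shown in [2] that exchangeable binary variables can only have correlation $O(1/d)$. For intermediate orders, the closest works concern polynomials on the discrete cube: the covering radius bounds of [18, 4], the norm inequalities of [10] and the $L^2$ uncertainty principle of [13]. They do not tell which order a given dependent model requires.

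We answer this question for two basic models, independent groups of dependent variables and Markov chains. The terms of the expansion may be arbitrary functions of $k$ variables, so our lower bounds hold for every choice of generators in (1.2). In both models there is a sharp threshold, with no weak dependence assumption (Theorems 1 and 3). Theorem 2 says exactly when it is reached by truncating the square root of the density and squaring. For moderately dependent chains this gives a closed form, attained by genuine copulas (Theorem 4). Outside that range, our optimal expansions may have a negative part, whose mass tends to zero.

Several tools are borrowed. The Hahn–Banach step follows the duality method of [15], and the quantity it is applied to is modelled on complex interpolation [8]. Complex noise operators are used in [10], zero-free regions are the basis of the method in [3], and squares of low degree polynomials are a standard device in coding theory [18]. Conditioning on a random set of coordinates, as in Section 6, is familiar from [14].

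Section 2 sets up the definitions. The variational formula is proved in Section 3 and its closed form in Section 4. Markov chains are treated in Section 5 and measures of association in Section 6.

## 2. Definition and basic properties

Let $I=[0,1]$, with Lebesgue measure $\lambda$, and let $E_i$ denote integration in $u_i$. Functions may be complex valued. The Hoeffding component [11] of order $j$ of $p\in L^1(I^m)$ is

$$\Pi_jp=\sum_{|S|=j}\ \prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\;p .$$

On $L^2$, the $\Pi_j$ are orthogonal projections with sum the identity, and $\sum_j j\,\Pi_j=\sum_i(1-E_i)$.

We say that $p$ has *order at most $k$*, and write $p\in\mathcal P_k$, if it is a sum of integrable functions of at most $k$ coordinates each. Equivalently, $\Pi_jp=0$ for $j>k$. We set

$$D_k(c)=\inf_{p\in\mathcal P_k}\|c-p\|_1 .$$

For a probability density $c$ we have $D_k(c)\le1$. The value 1 means that no expansion of order $k$ does better than the zero function.

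A *graded polynomial* is a finite sum $\eta(z)=\sum_j z^j\eta_j$ with $\eta_j\in\mathcal P_j$. Let $\omega_0$ be the uniform probability on the unit circle $\mathbb T$. For $0<r<1$, put

$$\omega_r(dz)=\frac{1-r^2}{|z-r|^2}\,\omega_0(dz),\qquad M_r(\eta)=\exp\int_{\mathbb T}\log\|\eta(z)\|_1\,\omega_r(dz).$$

Tensor products of graded polynomials are graded, and $M_r$ is multiplicative over them. The *critical order* of a density $c$ on $I^m$ is

$$\kappa(c)=\inf\left\{\frac{\log M_r(\eta)}{\log(1/r)}\ :\ 0<r<1,\ \eta\text{ graded},\ \eta(r)=c\right\}.\tag{2.1}$$

**Lemma 1.** *Every graded polynomial satisfies*

$$\|\eta(r)\|_1\le M_r(\eta)\qquad\text{and}\qquad D_k(\eta(r))\le \frac{r^{k+1}}{1-r}\,M_r(\eta).$$

**Proof:** Fix $\varepsilon>0$. The function $w=\log(\|\eta\|_1+\varepsilon)$ is continuous on $\mathbb T$, so there is a scalar polynomial $f$ with $w\le\operatorname{Re}f\le w+\varepsilon$ on $\mathbb T$. The entire function $e^{f(r)-f(z)}\eta(z)$ equals $\eta(r)$ at $r$, and its $j$th Taylor coefficient lies in $\mathcal P_j$. Its norm on $\mathbb T$ is at most

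$$e^{\operatorname{Re}f(r)}\le\exp\Big(\varepsilon+\int w\,d\omega_r\Big).$$

The same bound therefore holds for its value at $r$ and for each Taylor coefficient. Truncate the series after the term $z^k$, evaluate at $r$, and let $\varepsilon\to0$. □

In particular $\kappa(c)\ge0$. The choice $\eta(z)=(z/r)^kc$ shows that

$$c\in\mathcal P_k\ \Longrightarrow\ \kappa(c)\le k.\tag{2.2}$$

Lower bounds will come from dual objects. A *certificate* on $I^m$ is a series $b(z,u)=\sum_{i\ge0}z^ib_i(u)$ with measurable coefficients such that:

- **(a)** $|b(z,u)|\le1$ for $|z|<1$;
- **(b)** $\Pi_jb_i=0$ whenever $i+j<m$.

Condition (b) says that $\int p\,b(z,\cdot)=O(z^{m-j})$ at $z=0$ for all $p\in\mathcal P_j$ and $j\le m$. Hoeffding orders add under tensor products, so a tensor product of certificates is a certificate. The *slope* of $b$ is

$$\beta_b(u)=\liminf_{r\uparrow1}\frac{1-\operatorname{Re}b(r,u)}{1-r}\in[0,\infty].$$

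We use the Julia–Carathéodory theorem [16, Chapter 4] in the following form. Let $f$ be holomorphic and bounded by 1 on the unit disc, with $\beta=\liminf_{r\uparrow1}(1-\operatorname{Re}f(r))/(1-r)$ finite. Then

$$\lim_{r\uparrow1}\frac{1-f(r)}{1-r}=\beta\qquad\text{and}\qquad|1-f(r)|\le2\beta(1-r)\quad(0\le r<1).\tag{2.3}$$

The second part follows from Julia's inequality $|1-f(r)|^2\le\beta\frac{1-r}{1+r}(1-|f(r)|^2)$.

**Example 1.** A generator of (1.1) satisfies $|\phi'|\le1$ and $\int\phi'=0$. It therefore defines a certificate on $I$:

$$b(z,u)=\frac{z+\phi'(u)}{1+z\phi'(u)},\qquad \beta_b=\frac{1-\phi'}{1+\phi'}.$$

## 3. Threshold properties

**Theorem 1.** *Let $c$ be any probability density on $I^m$.*

**(i)** *We have $\kappa(c)=m-\min_b\int c\,\beta_b$, where $b$ ranges over all certificates.*

**(ii)** *Let $n\to\infty$ and $k/n\to a$. Then $D_k(c^{\otimes n})\to1$ if $a<\kappa(c)$, and $D_k(c^{\otimes n})\to0$ if $a>\kappa(c)$.*

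The proof rests on two lemmas. The first constructs a certificate.

**Lemma 2.** *There is a certificate with $\int c\,\beta_b\le m-\kappa(c)$.*

**Proof:** Put $\gamma=m-\kappa(c)$, which is nonnegative by (2.2), and fix $r$. The formula

$$\|p\|_{(r)}=\inf\Big\{\int\|\eta\|_1\,d\omega_r:\ \eta\text{ graded},\ \eta(r)=p\Big\}$$

defines a seminorm on $L^1(I^m)$. Jensen's inequality and (2.1) give $\|c\|_{(r)}\ge r^{-\kappa(c)}$. By the Hahn–Banach theorem, there is a linear form $\ell$ with $|\ell|\le\|\cdot\|_{(r)}$ and $\ell(c)=\|c\|_{(r)}$.

The form $\eta\mapsto\ell(\eta(r))$ has norm at most 1 on the subspace of graded polynomials in $L^1(\omega_r\otimes\lambda^m)$. Extending it, we obtain a function $f$ with $|f|\le1$ such that, for every graded $\eta$,

$$\ell(\eta(r))=\iint\eta(z,u)f(z,u)\,du\,\omega_r(dz).\tag{3.1}$$

Take $\eta=z^{j+n}(z-r)p$ with $p\in\mathcal P_j$ and $n\ge0$. The left side vanishes, and

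$$(z-r)\,\omega_r(dz)=\frac{(1-r^2)z}{1-rz}\,\omega_0(dz).$$

Thus $(1-rz)^{-1}z^j\int p\,f(z,\cdot)$ has no Fourier coefficient of negative index. The same then holds for $z^j\int p\,f(z,\cdot)$.

The case $j=m$ shows that, for almost every $u$, the function $z^mf(z,u)$ extends holomorphically to the disc. Call the extension $b^{(r)}(z,u)$. The other values of $j$ show that $b^{(r)}$ is a certificate. Set $B_r(z)=\int c\,b^{(r)}(z,\cdot)$. Taking $\eta=z^mc$ in (3.1) gives

$$B_r(r)=r^m\|c\|_{(r)}\ge r^\gamma .$$

For $0\le s<r$, put $t=(r-s)/(1-rs)$. The Schwarz–Pick lemma yields $\operatorname{Re}B_r(s)\ge (B_r(r)-t)/(1-tB_r(r))$. Hence

$$1-\operatorname{Re}B_r(s)\le\frac{2(1-r^\gamma)}{1-t}\ \longrightarrow\ 2\gamma\,\frac{1-s}{1+s}\qquad(r\to1).$$

Choose a sequence $r\to1$ along which every Taylor coefficient of $b^{(r)}$ converges weak-\* in $L^\infty$. Conditions (a) and (b) pass to the limit, after a change on a null set. The limit $b$ is thus a certificate, and

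$$\int c\,\frac{1-\operatorname{Re}b(s,\cdot)}{1-s}\le\frac{2\gamma}{1+s}.$$

Let $s\to1$ and apply Fatou's lemma. □

The second lemma turns a certificate into a lower bound. It does not require independence.

**Lemma 3.** *Let $(X_j)$ be a stationary ergodic sequence in $I^m$. Suppose that $X_1$ has density $c$ and $(X_1,\dots,X_n)$ has density $c^{(n)}$. Let $b$ be a certificate and $\gamma=\int c\,\beta_b$. If $k/n\to a<m-\gamma$, then $D_k(c^{(n)})\to1$.*

**Proof:** Suppose that $\|c^{(n)}-p_n\|_1\le\delta<1$ along a subsequence, with $p_n\in\mathcal P_k$. Define

$$F_n(z)=\int c^{(n)}\,b(z,\cdot)^{\otimes n},\qquad P_n(z)=\int p_n\,b(z,\cdot)^{\otimes n}.$$

Then $|F_n|\le1$ and $|F_n-P_n|\le\delta$ on the disc. Since $b^{\otimes n}$ is a certificate, Schwarz's lemma gives $P_n=z^{mn-k}Q_n$ with $Q_n$ holomorphic and $|Q_n|\le2$.

Fix $\zeta>0$. By (2.3) and dominated convergence,

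$$n\,\mathbb E\big|b(e^{-\zeta/n},X_1)-e^{-\zeta\beta_b(X_1)/n}\big|\to0 .$$

Replacing the $n$ factors one at a time and applying the ergodic theorem, we get

$$F_n(e^{-\zeta/n})=\mathbb E\exp\Big(-\frac\zeta n\sum_{j\le n}\beta_b(X_j)\Big)+o(1)\to e^{-\gamma\zeta}.$$

Vitali's theorem extends the limit to $\operatorname{Re}\zeta>0$. Along a further subsequence, $Q_n(e^{-\zeta/n})$ converges there to a holomorphic function $Q$ with $|Q|\le2$. The function

$$W(\zeta)=1-e^{-(m-a-\gamma)\zeta}Q(\zeta)$$

is bounded and satisfies $|W(\zeta)|\le\delta e^{\gamma\operatorname{Re}\zeta}$. By the Phragmén–Lindelöf principle, $|W|\le\delta e^{\gamma\varepsilon}$ on each half-plane $\operatorname{Re}\zeta\ge\varepsilon$. But $W(\zeta)\to1$ as $\zeta\to+\infty$, which is a contradiction for small $\varepsilon$. □

**Proof of Theorem 1:** If $a>\kappa(c)$, choose $r$ and $\eta$ with $\eta(r)=c$ and $r^aM_r(\eta)<1$. Lemma 1 applied to $\eta^{\otimes n}$ gives $D_k(c^{\otimes n})\to0$. In view of Lemma 3, this forces $m-\int c\,\beta_b\le\kappa(c)$ for every certificate. Lemma 2 provides a certificate with equality, which proves (i). Lemma 3 applied to that certificate completes (ii). □

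## 4. A closed form for the critical order

Let $c$ be a density on $I^m$. Put $g=\sqrt c$ and $g_j=\Pi_jg$, and define

$$G(z,u)=\sum_{j=0}^mz^jg_j(u),\qquad J(c)=2\sum_jj\,\|g_j\|_2^2=2\sum_{i=1}^m\big(1-\|E_i\sqrt c\,\|_2^2\big).$$

The weights $\|g_j\|_2^2$ sum to one. So $J(c)$ is twice the mean order of $\sqrt c$, which is the order per copy spent by truncating $g^{\otimes n}$ and squaring.

**Theorem 2.** *Every bounded density satisfies $\kappa(c)\le J(c)$. Equality holds if and only if, for almost every $u$, the rational function*

$$b(z,u)=\frac{z^m\,G(1/z,u)}{G(z,u)}$$

*has no pole in $|z|<1$. In particular, equality holds if $G$ does not vanish there.*

**Proof:** Note that $g_0$ is a positive constant, and that $b=z^m\overline G/G$ has modulus one on $\mathbb T$.

*The inequality.* Let $n\ge1$, $\varepsilon\ge0$, and let $\psi$ be a real function on $I^m$ with $|\psi|\le1$. The polynomial

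$$\eta_\varepsilon(w)=G(w,\cdot)^2+\varepsilon\,w^{m+n-1}(1-w)^2\psi$$

is graded, and $\eta_\varepsilon(1)=c$. The continuous function $\Delta_\varepsilon(w)=\|\eta_\varepsilon(w)\|_1-\|G(w,\cdot)\|_2^2$ is bounded in modulus by $\varepsilon|w|^{m+n-1}|1-w|^2$. From $\log x\le x-1$ we get

$$\log M_r\big(\eta_\varepsilon(\cdot/r)\big)\le\sum_j(r^{-2j}-1)\|g_j\|_2^2+(1-r^2)\int\frac{\Delta_\varepsilon(z/r)}{|z-r|^2}\,\omega_0(dz).$$

Divide by $\log(1/r)$ and let $r\to1$. The last integrand stays bounded, so

$$\kappa(c)\le J(c)+2\int\frac{\Delta_\varepsilon(z)}{|1-z|^2}\,\omega_0(dz).\tag{4.1}$$

The choice $\varepsilon=0$ gives $\kappa(c)\le J(c)$.

*Necessity.* On $\mathbb T$ we have $(1-z)^2/|1-z|^2=-z$. By dominated convergence, the right derivative at $\varepsilon=0$ of the integral in (4.1) equals

$$-\int\psi(u)\,a_n(u)\,du,\qquad\text{where}\quad a_n(u)=\int z^nb(z,u)\,\omega_0(dz)\in[-1,1].$$

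If $a_n(u)=0$ for all $n\ge1$, the boundary values of $b(\cdot,u)$ extend holomorphically to the disc, and $b(\cdot,u)$ has no pole there. So if poles occur on a set of positive measure, some $a_n$ is not almost everywhere zero. With $\psi=a_n$ and $\varepsilon$ small, (4.1) gives $\kappa(c)<J(c)$.

*Sufficiency.* If there is no pole, then $|b|\le1$ on the disc by the maximum principle. Near $z=0$, write $1/G=\sum_iz^iq_i$. Each $q_i$ is a linear combination of products $g_{j_1}\cdots g_{j_s}$ with $j_1+\dots+j_s=i$. Hence $q_i$ is bounded and has order at most $i$. Now

$$b=\sum_{i,l}z^{m-l+i}\,q_i\,g_l .$$

For $p\in\mathcal P_j$, the integral $\int p\,q_ig_l$ vanishes unless $l\le i+j$, that is, unless $m-l+i\ge m-j$. Thus $b$ is a certificate.

Where $g>0$, we have $b(1,u)=1$, and differentiating at $z=1$ gives $\beta_b=m-2\sum_jjg_j/g$. Therefore $\int c\,\beta_b=m-J(c)$, and Theorem 1(i) gives $\kappa(c)\ge J(c)$. □

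From now on, $\epsilon(u)=\operatorname{sign}(1-2u)$ denotes the derivative of $\phi^{[1]}$.

**Example 2.** Consider the trivariate density $c=1+\theta S$, where $S=\sum_{i<j}\epsilon(u_i)\epsilon(u_j)\in\{3,-1\}$ and $0\le\theta\le1$. Here $G$ is proportional to $1+tz^2S$, with $t\in[0,1]$ given by

$$\frac{1-t}{1+3t}=\sqrt{\frac{1-\theta}{1+3\theta}}.$$

A pole appears exactly when $t>1/3$. Hence $\kappa(c)=J(c)$ if and only if $\theta\le2/3$. At $\theta=1$ we have $J(c)=3$, whereas $\kappa(c)\le2$ by (2.2).

## 5. Markov dependence

In this section $c$ is a bivariate copula density. It generates a stationary Markov chain $(U_i)$ with uniform margins [9]. The copula density of $(U_1,\dots,U_d)$ is

$$c_d(u)=\prod_{i=1}^{d-1}c(u_i,u_{i+1}).$$

### 5.1 Existence of a threshold

**Theorem 3.** *Assume that $c>0$ almost everywhere. The limit $\alpha^*=\lim_m\kappa(c_m)/m$ exists and satisfies, for all $m\ge2$,*

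$$\frac{\kappa(c_m)}m\le\alpha^*\le\frac{\kappa(c_{m+1})+1}m .\tag{5.1}$$

*If $d\to\infty$ and $k/d\to\alpha$, then $D_k(c_d)\to1$ for $\alpha<\alpha^*$, and $D_k(c_d)\to0$ for $\alpha>\alpha^*$.*

**Proof:** Integrating out a coordinate increases neither the order nor the $L^1$ norm. Hence $D_k(c_d)$ is nondecreasing in $d$.

Consecutive blocks of length $m$ form a stationary Markov chain with an almost everywhere positive transition density, so they form an ergodic sequence. Lemmas 2 and 3, with $n=\lfloor d/m\rfloor$, give

$$\alpha<\kappa(c_m)/m\ \Longrightarrow\ D_k(c_d)\to1.\tag{5.2}$$

We next show that

$$\alpha>(\kappa(c_{m+1})+1)/m\ \Longrightarrow\ D_k(c_d)\to0.\tag{5.3}$$

By monotonicity we may assume $d=nm+1$. Choose $r$ and a graded $\eta$ with $\eta(r)=c_{m+1}$ and $r^{\alpha m-1}M_r(\eta)<1$. Put $Y_j=U_{jm+1}$ for $0\le j\le n$, and

$$K_z(x,y)=\int_{I^{m-1}}|\eta(z;x,v,y)|\,dv,\qquad L(x,y)=\int\log\frac{K_z(x,y)}{K_r(x,y)}\,\omega_r(dz).$$

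Here $K_r$ is the density of $(Y_0,Y_1)$. Lemma 1 gives $L\ge0$, and Jensen's inequality gives $\mathbb E\,L(Y_0,Y_1)\le\log M_r(\eta)$.

By the Markov property, the conditional density of the other coordinates given $Y=(Y_0,\dots,Y_n)$ is the value at $r$ of the graded polynomial

$$\bigotimes_{j=1}^n\frac{\eta(z;Y_{j-1},\cdot,Y_j)}{K_r(Y_{j-1},Y_j)}.$$

Let $l=k-n-1$, so that $l/n\to\alpha m-1$. By Lemma 1, the distance from this conditional density to $\mathcal P_l$ is at most

$$\min\Big\{1,\ \frac{r^{l+1}}{1-r}\exp\sum_{j=1}^nL(Y_{j-1},Y_j)\Big\}.$$

By the ergodic theorem, this tends to zero almost surely, and hence in mean.

Select almost optimal approximants measurably in $Y$, from a countable dense subset of $\mathcal P_l$, and multiply them by the density of $Y$. The result has order at most $l+n+1=k$, and its distance to $c_d$ tends to zero. This proves (5.3).

Together, (5.2) and (5.3) imply

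$$\sup_m\frac{\kappa(c_m)}m\le\inf_m\frac{\kappa(c_{m+1})+1}m .$$

Since $\kappa(c_{m+1})\le m+1$, the numbers $(\kappa(c_{m+1})+1)/m$ and $\kappa(c_{m+1})/(m+1)$ differ by at most $2/m$. Both sequences therefore converge to a common limit $\alpha^*$, which satisfies (5.1). □

The theorem covers the family (1.1) for every generator and every $|\theta|<1$.

### 5.2 Moderate dependence

The candidate suggested by Theorem 2 is

$$\alpha_0=\lim_{m\to\infty}\frac{J(c_m)}m=2-2\iint\Big(\int\sqrt{c(u,v)\,c(v,w)}\,dv\Big)^2du\,dw .$$

The second equality holds because each coordinate $1<i<m$ contributes this amount to $J(c_m)$.

**Theorem 4.** *Let $c$ be bounded away from zero and infinity.*

**(i)** *If $k/d\to\alpha>\alpha_0$, there are copula densities $q_d\in\mathcal P_k$ with $\|c_d-q_d\|_1\to0$.*

**(ii)** *If $|c-1|\le1/6$, then $\alpha^*=\alpha_0$. This applies to (1.1) for every generator when $|\theta|\le1/6$.*

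**(iii)** *For the generator $\phi^{[1]}$ and $|\theta|\le1/3$, we have $\alpha^*=\alpha_0=\theta^2$.*

**Proof:** We take a version of $c$ for which the bounds and the marginal identities hold everywhere.

**(i)** We may assume $k\le d$. Put $g=\sqrt{c_d}$, $l=\lfloor k/2\rfloor$ and $\tilde g=\sum_{j\le l}\Pi_jg$. Fix an index $i$, and let $g^x$ be the section of $g$ at $u_i=x$. Its square is the conditional density given $U_i=x$. With $N=\sum_{j\ne i}(1-E_j)$, we have

$$Ng^x=g^x\sum_{j\ne i}h_j,\qquad h_j=1-\frac{E_jg}{g}.$$

The $h_j$ are uniformly bounded, and $h_j$ depends only on $u_{j-1},u_j,u_{j+1}$. Its stationary mean is $\alpha_0/2$ for $1<j<d$.

Since $c$ is bounded below, the chain and its reversal satisfy Doeblin's condition. Given $U_i=x$, the mean of $h_j$ therefore approaches its stationary value geometrically in $|j-i|$, and the covariances decay geometrically. Thus, uniformly in $i$ and $x$,

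$$\|(N-d\alpha_0/2)\,g^x\|_2^2=O(d).$$

By Chebyshev's inequality, the part of $g^x$ of order at least $l$ has $L^2$ norm $O(d^{-1/2})$. The same holds for $E_ig=\int g^y\,dy$. With projections taken in the remaining $d-1$ variables,

$$(g-\tilde g)^x=\sum_{j>l}\Pi_jE_ig+\sum_{j\ge l}\Pi_j(g^x-E_ig).$$

Hence every section $(c_d-\tilde g^2)^x$ has $L^1$ norm $O(d^{-1/2})$.

The density $q=\tilde g^2/\|\tilde g\|_2^2$ lies in $\mathcal P_k$ and is within $O(d^{-1/2})$ of $c_d$. Its margins are $1+e_i$, with $\int e_i=0$ and $|e_i|\le\delta$ for some positive $\delta=O(d^{-1/2})$. To correct them, consider the density

$$q'=\binom dk^{-1}\sum_{|S|=k}\ \prod_{i\in S}\Big(1-\frac{e_i(u_i)}\delta\Big)\in\mathcal P_k .$$

Its margins are $1-ke_i/(d\delta)$. With $\varepsilon=d\delta/k\to0$, the density $q_d=(q+\varepsilon q')/(1+\varepsilon)$ has uniform margins, as required.

**(ii)** By Theorems 2 and 3, it suffices to show that the function $G$ attached to $c_m$ has no zero in $|z|\le1$, for every $m$. We have

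$$G(z,u)=\int\sqrt{c_m}\;d\nu_1\cdots d\nu_m,\qquad \nu_i=z\delta_{u_i}+(1-z)\lambda .$$

Write $\sqrt c=1+e$. Then $|e|\le t$ with $t=0.09$. Since $c=1+2e+e^2$ has uniform margins, the integral of $e$ in either variable is at most $t^2/2$ in modulus.

Integrating one coordinate at a time gives $G=Z_1\cdots Z_m$, where $\chi_1=0$ and

$$Z_i=\int(1+\chi_i)\,d\nu_i,\qquad \chi_{i+1}(v)=\frac1{Z_i}\int(1+\chi_i(y))\,e(y,v)\,\nu_i(dy).\tag{5.4}$$

We check by induction that $|\chi_i|\le1/4$ and $|\int\chi_i\,d\lambda|\le1/40$. These bounds imply $|Z_i|\ge1-1/4-2/40=0.7$, and

$$|Z_i\,\chi_{i+1}|\le\frac54t+2\Big(\frac{t^2}2+\frac t4\Big)<\frac{0.7}4,\qquad \Big|Z_i\int\chi_{i+1}\,d\lambda\Big|\le3\cdot\frac54\cdot\frac{t^2}2<\frac{0.7}{40}.$$

The induction continues, so no $Z_i$ vanishes.

**(iii)** Write $\theta=2t/(1+t^2)$ with $|t|\le3-2\sqrt2$. Then

$$\sqrt{c(u,v)}=\frac{1+t\,\epsilon(u)\epsilon(v)}{\sqrt{1+t^2}} .$$

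Drop the constant factor and apply (5.4) with $e(u,v)=t\,\epsilon(u)\epsilon(v)$. Setting $\zeta_i=z\,\epsilon(u_i)$, we find $\chi_i=x_i\epsilon$, with

$$x_1=0,\qquad Z_i=1+\zeta_ix_i,\qquad x_{i+1}=t\,\frac{\zeta_i+x_i}{1+\zeta_ix_i}.$$

If $|x_i|\le\sqrt2-1$, then $|x_{i+1}|\le|t|(\sqrt2+1)\le\sqrt2-1$. So no $Z_i$ vanishes, and

$$\alpha^*=\alpha_0=2-2\,\frac{1+t^4}{(1+t^2)^2}=\theta^2.\qquad\square$$

For instance, the chain generated by $\phi^{[1]}$ with $\theta=1/3$ has Spearman's Rho $1/4$ between neighbours. Reproducing it requires interactions among $d/9+o(d)$ variables, and that many suffice. For a general generator, expanding $\alpha_0$ gives $\alpha^*=\theta^2(\int\phi'^2)^2+O(|\theta|^3)$.

## 6. Measures of association

We now ask how much correlation a given order allows, whatever the rest of the dependence structure. Let $(X_1,\dots,X_d)$ have finite positive variances, and let $R$ be the mean of its pairwise Pearson correlations. For uniform margins, $R$ is the mean Spearman's Rho.

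**Theorem 5.**

**(i)** *If $(X_1,\dots,X_d)$ admits a copula density of order at most $k$, where $1\le k\le d$, then*

$$R\le\frac kd\Big(2-\frac kd\Big)+\frac{6\sqrt k}d .$$

**(ii)** *Let $k/d\to\alpha\in(0,1]$. There are exchangeable copula densities in $\mathcal P_k$ whose bivariate margins are of the form (1.1), with generator $\phi^{[1]}$ and parameter $\theta_d\to\alpha(2-\alpha)$. In particular, the supremum of $R$ tends to $\alpha(2-\alpha)$.*

**Proof:** **(i)** Let $q\in\mathcal P_k$ be any probability density on $I^m$, and let $h_i:I\to[0,\infty)$ satisfy $\int(1+h_i)^{-1}\le1/2$. We claim that

$$\int q(u)\sum_ih_i(u_i)\,du\ge m-k.\tag{6.1}$$

After multiplying each $h_i$ by a constant in $(0,1]$, we may assume $\int(1+h_i)^{-1}=1/2$. Then $(1-h_i)/(1+h_i)$ is the derivative of a generator. The tensor product of the certificates of Example 1 has slope $\sum_ih_i(u_i)$. So (6.1) follows from Theorem 1(i) and (2.2).

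Represent the standardized $X_i$ as $s_i(U_i)$, where $U$ follows the copula. For $|x|>1$, take $h_i=(s_i-x)^2/(x^2-1)$. The identity

$$(s^2-2xs+2x^2-1)(s^2+2xs+2x^2-1)=(s^2-1)^2+4x^2(x^2-1)$$

shows that

$$\frac1{1+h_i}\le\frac{s_i^2+2xs_i+2x^2-1}{4x^2}.$$

The right side has integral $1/2$, so (6.1) applies.

Let $S$ be a set of $j$ indices, and put $m=d-j$ and $a=\min(1,k/m)$. The conditional density given $U_S$ has order at most $k$. Hence, for every real $x$,

$$\frac1m\sum_{i\notin S}\mathbb E\big[(s_i(U_i)-x)^2\mid U_S\big]\ge(1-a)(x^2-1),$$

the cases $|x|\le1$ and $a=1$ being trivial.

Choose $x=(t/j)\sum_{i\in S}s_i(U_i)$, take expectations, and average over $S$. With $v=R+(1-R)/j$, we obtain

$$avt^2-2Rt+2-a\ge0\qquad\text{for all real }t .$$

Thus $R^2\le a(2-a)v$, which implies $R\le a(2-a)+1/j$.

The statement is trivial for $d\le3$. Otherwise take $j=\lfloor d/(2\sqrt k)\rfloor\in[1,d/2]$. Then $1/j\le4\sqrt k/d$ and $0\le a-k/d\le2kj/d^2\le\sqrt k/d$, and the bound follows.

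**(ii)** Fix $0<\theta<\alpha(2-\alpha)$, and let $g_\pm=\prod_i\big(1\pm\sqrt\theta\,\epsilon(u_i)\big)^{1/2}$. The weights $\|\Pi_jg_\pm\|_2^2$ are binomial with parameters $d$ and $(1-\sqrt{1-\theta})/2$, and the latter is less than $\alpha/2$. So the truncations $\tilde g_\pm$ at order $\lfloor k/2\rfloor$ satisfy $\|g_\pm-\tilde g_\pm\|_2\to0$.

Normalize $\tilde g_+^2+\tilde g_-^2$ to a density. It lies in $\mathcal P_k$, is exchangeable, depends only on the signs $\epsilon(u_i)$, and is invariant when all signs are reversed. It is therefore a copula density with bivariate margins $1+\theta_d\,\epsilon(u)\epsilon(v)$, and $\theta_d\to\theta$.

A diagonal argument lets $\theta$ increase to $\alpha(2-\alpha)$. Finally, $X_i=-\epsilon(U_i)$ gives $R=\theta_d$. □

The generator that is extremal in [1] is thus extremal here too. By [1, Proposition 1], the copulas in (ii) have limiting Spearman's Rho $\frac34\alpha(2-\alpha)$ and Kendall's Tau $\frac12\alpha(2-\alpha)$. By (i), a mean Rho bounded below by a positive constant requires an order proportional to the dimension.

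## 7. Conclusion and further work

The functional $\kappa$ measures the interaction order that a dependence structure requires. It gives a sharp threshold for independent groups and for Markov chains. The poles of one rational function decide whether it equals twice the mean order of the square root of the density.

Two questions are left open. Under strong dependence, the lower bounds of Theorems 1 and 3 apply to copulas, but we do not know whether the matching approximants can always be taken nonnegative. We also do not know whether the formula $\alpha^*=\theta^2$ for $\phi^{[1]}$ ceases to hold exactly at $|\theta|=1/3$, in the way that the closed form of Example 2 ceases at $\theta=2/3$.
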